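# LoopFix: Optimal Error Exponents for Budget Limited Find-Fix-Verify Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the Find-Fix-Verify workflow, a crowd locates a mistake, proposes corrections and votes on them. The main theorem on the BudgetFix algorithm states an error probability of order $e^{-B/C_1}$ for budget $B$. We study the best possible $C_1$, assuming independent responses and known bounds on the crowd's reliability in each phase. When any finite number of mistakes and acceptable corrections is allowed, we determine the optimal worst-case error exponent exactly. A new algorithm, LoopFix, attains every smaller exponent.

The same guarantee holds in the original model, which has one mistake and one correct fix. There it is optimal within a factor $1/((1-p)(1-4q))$, where $p\le 1/4$ and $q\le 1/20$ are the guaranteed probabilities that a worker finds the mistake and supplies the correct fix. It is optimal within a factor 6 for all $p$ and all $q\le1/4$. We also show that, for suitable prices and parameters, returning to earlier phases improves the exponent by a factor arbitrarily close to 2. Finally, we give an algorithm for the original model that needs no reliability bounds and is optimal up to a constant when $p$, $q$ and the voting margins are at most $1/4$.

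**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent Systems

**General Terms:** Algorithms, Theory

**Keywords:** crowdsourcing, interdependent tasks, error exponents, lower bounds

## 1. INTRODUCTION

Many crowdsourced jobs are too complex for a single micro-task, and are split into phases that feed one another. The standard example is the Find-Fix-Verify (FFV) workflow for text correction [3]. Every phase is noisy and has its own price. An agent with a limited budget must therefore decide how much to spend on generating candidates and how much on checking them.

Tran-Thanh et al. [16] addressed this problem with BudgetFix. It runs each phase once, retaining at most $K$ positions and $L$ corrections. Their main result (Theorem 4 of [16]) states that the output is wrong with probability at most $3\exp\{-(B-C_2)/C_1\}$, where

$$C_1\asymp c^X/\varepsilon^2+c^YK\ln K+c^ZL\ln L .$$

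Here $c^X,c^Y,c^Z$ are the three prices and $\varepsilon$ is a tuning parameter. No lower bound is given, and algorithms that revisit earlier phases are left as an open problem.

The stated bound also needs a correction, since it does not depend on the quality of the crowd. Take one position and two corrections, each proposed half of the time, and let a vote be right with probability $1/2+\Delta$. For fixed $B$ and $\Delta\to0$, no algorithm can tell which correction is right. A valid $C_1$ must depend on the voting margins, and on the chance that the right answer is proposed at all.

We make these quantities explicit and ask for the best exponent $1/C_1$. Our contributions are as follows.

- We define an explicit quantity $E$ and propose LoopFix, which, given the reliability bounds, achieves every exponent below $E$ (Theorem 1).
- We prove that $E$ is exactly optimal when several mistakes and corrections are allowed (Theorem 2). In the single-mistake model of [16], it is optimal within a factor 6 for $q\le1/4$, and within a factor tending to 1 as $p,q\to0$, uniformly in the prices and margins (Theorem 3).
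- We prove that, for some parameters, every algorithm that never returns to the Find phase loses a factor arbitrarily close to 2 (Theorem 4).
- For the single-mistake model we give a tuning-free algorithm whose $C_1$ has no logarithmic factors. It is optimal up to a constant when $p$, $q$ and all margins are at most $1/4$, and wrong candidates have no larger margins than the right one (Theorem 5).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents LoopFix and its guarantee. Section 5 evaluates it against all other algorithms, and Section 6 concludes.

## 2. RELATED WORK

We review work on budgeted workflows, and then the search and testing literature from which our tools come.

**Find-Fix-Verify.** The workflow is due to Bernstein et al. [3]. BudgetFix [16] is the closest work to ours, and Budgeteer [17] extends it to several workflows that share a budget. We know of no earlier lower bound for this problem.

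**Budget-Constrained Identification.** BudgetFix relies on Successive Rejects [1], whose error bound contains gap factors that [16] omits. For general best-arm identification with unknown gaps, a logarithmic loss is unavoidable [4]. Balagopalan et al. [2] convert fixed-confidence guarantees into fixed-budget ones up to logarithmic factors, and Komiyama et al. [11] study minimax exponents through a variational problem. For arms drawn from a reservoir containing a fraction $p$ of optimal arms with gap $\Delta$, de Heide et al. [6] show that the exponent has order $p\Delta^2$, up to a logarithm of the budget. Gong and Sellke [10] obtain the sharp rate when there is no gap. These models have a single kind of priced task. Dughmi et al. [7] price generation and verification separately, but minimise expected cost.

**Sequential Search and Testing.** Several ingredients of our proofs are borrowed:

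- Testing a candidate for as long as its likelihood ratio stays high is the idea of [5, 12].
- Backtracking in a tree under noise appears in [8], and a supermartingale analysis of a fixed-budget search appears in [10].
- Obtaining a robust test from a convex-concave saddle point follows [9].
- Our converse uses the familiar device of running the algorithm against a reference distribution and choosing the true instance afterwards [4, 11, 13].

What is new here is the formula for a workflow with nested, separately priced phases, and the score-dependent Fix rule that attains it.

## 3. PROBLEM DEFINITION

We follow the model of [16], with quantitative versions of its assumptions.

### 3.1 The Find-Fix-Verify Workflow

An *instance* has finite sets of positions and corrections, whose sizes the agent does not know. Some positions are *erroneous* and the others are *clean*. Each erroneous position has a non-empty set of correct fixes. A pair $(x,y)$ is *correct* if $x$ is erroneous and $y$ is one of its correct fixes. There are three tasks.

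**Find** costs $c^X>0$ and returns a position.

**Fix** costs $c^Y>0$ and applies to a position that Find has returned. It returns either No-Fix or a *proposal*, that is, a correction.

**Verify** costs $c^Z>0$ and applies to a proposed pair. It returns yes or no.

Each response is drawn independently from a distribution determined by the instance and the task. An algorithm may be randomised and may order its tasks adaptively. It errs unless it outputs a correct pair that has been proposed.

### 3.2 The Budget Limited Case

The total cost may never exceed $B$. Fix parameters $0<p<1$ and $0<q<\alpha_Y$, and for $j\in\{Y,Z\}$ let $0<\beta_j\le\frac12\le\alpha_j<1$ with $\beta_j<\alpha_j$.

**Assumption 1:** Find returns an erroneous position with probability at least $p$.

**Assumption 2:** At a clean position, Fix returns a proposal with probability at most $\beta_Y$. At an erroneous position, it returns a proposal with probability at least $\alpha_Y$, and a correct fix with probability at least $q$.

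**Assumption 3:** Verify returns yes with probability at least $\alpha_Z$ on a correct pair, and at most $\beta_Z$ on any other pair.

Let $\mathcal M$ be the class of instances satisfying these assumptions. Let $\mathcal M_1\subset\mathcal M$ contain those with exactly one correct pair, whose position is a mode of the Find distribution. This is the model of [16]: each of its finite instances in which the true fix can be proposed lies in $\mathcal M_1$ for some parameters. We allow ties for the mode. In our lower bounds they can be broken by an arbitrarily small perturbation.

The *exponent* of an algorithm on a class is

$$\inf_{\text{instances}}\ \liminf_{B\to\infty}\ -\tfrac1B\ln\Pr(\text{error}).$$

We write $\mathrm{Opt}(\cdot)$ for its supremum over algorithms, which may know the parameters and $B$.

### 3.3 The Error Exponent

Let $\mathrm{kl}$ be the binary relative entropy. Put $\mathrm{kl}_<(x,y)=\mathrm{kl}(x,y)$ if $x<y$, and $0$ otherwise. This function is convex and non-increasing in $x$. We use the conventions $0^0=1$ and $0\cdot\infty=0$, and write $P=-\ln(1-p)$ and $Q=-\ln(1-q)$. Define

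$$J_0(z)=\min_{0\le b\le\beta_Y}\mathrm{kl}(z,b),\qquad J_1(z,\omega)=\min_{\alpha_Y\le a\le 1}\{\mathrm{kl}(z,a)+z\,\mathrm{kl}_<(\omega,q/a)\},$$

$$\Lambda(w)=-\ln\big[\alpha_Z^w\beta_Z^{1-w}+(1-\alpha_Z)^w(1-\beta_Z)^{1-w}\big].$$

The function $\Lambda$ is concave, with $\Lambda(0)=\Lambda(1)=0$ and $\Lambda'(0)=\mathrm{kl}(\beta_Z,\alpha_Z)$. The three phases have rates

$$I_X(v)=\mathrm{kl}_<(v,p),\qquad I_Y(v,\omega)=\min_{0\le z\le 1}\{vJ_1(z,\omega)+(1-v)J_0(z)\},\qquad I_Z(w)=\max_{0\le w'\le w}\Lambda(w').$$

Our exponent is

$$E=\inf_{v,\omega\in(0,1]}\Gamma(v,\omega,v\omega),\qquad \Gamma(v,\omega,w)=\max\Big\{\frac{I_X(v)}{c^X},\frac{I_Y(v,\omega)}{c^Y},\frac{I_Z(w)}{c^Z}\Big\}.\tag{1}$$

To interpret (1), imagine a crowd that happens to treat all candidates alike, although a fraction $v$ of the positions are erroneous and a fraction $\omega$ of their corrections are right. Each term of $\Gamma$ measures how unlikely this behaviour is, per unit of money spent on one phase.

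The minimum over $z$ can be taken explicitly, since $\min_z\{z\ln\frac z{m_1}+(1-z)\ln\frac{1-z}{m_0}\}=-\ln(m_0+m_1)$. With $\kappa=\mathrm{kl}_<(\omega,q/a)$, this gives

$$e^{-I_Y(v,\omega)}=\max_{a\in[\alpha_Y,1],\,b\in[0,\beta_Y]}\big[(1-a)^v(1-b)^{1-v}+(ae^{-\kappa})^vb^{1-v}\big].\tag{2}$$

**LEMMA 1.**

(i) *If $0<x<y<1$ and $s=\ln\frac{y(1-x)}{x(1-y)}$, then $e^{xs}(1-y+ye^{-s})=e^{-\mathrm{kl}(x,y)}$.*

(ii) *$J_1(z,\omega)\ge\mathrm{kl}_<(z\omega,q)$ and $I_Y(1,\omega)\le\mathrm{kl}_<(\omega,q)$.*

(iii) *If $v\le v'\le\lambda v$, $\omega'\ge\omega$ and $w'\le\lambda v\omega$, with all arguments in $(0,1]$, then $\Gamma(v',\omega',w')\le\lambda\,\Gamma(v,\omega,v\omega)$.*

(iv) *$0<E\le\min\{P/c^X,I_Z(1)/c^Z\}$. Moreover, replacing $\omega$ by $\min\{\omega,q/\alpha_Y\}$ never increases $\Gamma(v,\omega,v\omega)$.*

PROOF. Part (i) follows by substitution.

For (ii), put $\rho=\max\{\omega,q/a\}$. The expression minimised in $J_1$ is the relative entropy of $(1-z,z(1-\omega),z\omega)$ with respect to $(1-a,a(1-\rho),a\rho)$. Merging the first two outcomes shows that it is at least $\mathrm{kl}(z\omega,a\rho)\ge\mathrm{kl}_<(z\omega,q)$. For the second claim, take $z=a=1$.

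For (iii), $I_X$ is non-increasing, $J_1$ is non-increasing in $\omega$, and $v'J_1+(1-v')J_0\le\lambda(vJ_1+(1-v)J_0)$. Also, $I_Z$ is concave and non-decreasing, with $I_Z(0)=0$.

For (iv), if $v\le p/2$ then $I_X\ge\mathrm{kl}(p/2,p)$. If $v>p/2$ and $\omega\le q/2$, then $I_Y\ge\frac p2\mathrm{kl}(q/2,q)$ by (ii). Otherwise $I_Z(v\omega)\ge I_Z(pq/4)$. Hence $E>0$. The upper bounds come from $v=\omega=1$ and from $v\to0$, using $I_Y(v,\omega)\le vJ_1(\beta_Y,\omega)$. Finally, $J_1$ is constant in $\omega$ for $\omega\ge q/\alpha_Y$. □

## 4. THE LoopFix ALGORITHM

LoopFix keeps a score $S(x)$ for every position and a score $S(x,y)$ for every pair. All scores start at zero. A candidate receives further tasks while its score is high, and the algorithm falls back to the preceding phase when it is not. Section 4.1 defines the score updates, and Section 4.2 combines them.

### 4.1 The Quality Control Procedure

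Fix a target exponent $\theta\in(0,E)$. By Lemma 1(iv), there are $v_0\in(0,p)$ and $w\in(0,1)$ with

$$I_X(v_0)=\theta c^X,\qquad \Lambda(w)=I_Z(w)=\theta c^Z .$$

For $v\in[v_0,1]$, put $\omega=\min\{1,w/v\}$. The first and third terms of $\Gamma(v,\omega,v\omega)$ are then at most $\theta$. By (1),

$$I_Y(v,\min\{1,w/v\})\ge Ec^Y\qquad\text{for all }v\in[v_0,1].\tag{3}$$

#### 4.1.1 Quality Control for Find

When Find returns $x$, we add $t=\ln\frac{p(1-v_0)}{v_0(1-p)}>0$ to $S(x)$. By Lemma 1(i), every $\pi\in[p,1]$ satisfies

$$(1-\pi)e^{v_0t}+\pi e^{(v_0-1)t}\le e^{-\theta c^X}.\tag{4}$$

#### 4.1.2 Quality Control for Fix

A *rule* is a triple $(d,u,s)\in\mathbb R^2\times[0,\infty)$. On No-Fix it adds $d$ to $S(x)$. On a proposal $y$ it adds $u$ to $S(x)$ and $s$ to $S(x,y)$. Put $\eta=(E-\theta)c^Y/2$ and

$$M_0=(1-b)e^{vd}+be^{vu+ws},\qquad M_1=(1-a)e^{(v-1)d}+(a-r+re^{-s})e^{(v-1)u+ws}.$$

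Here $b\in[0,\beta_Y]$ stands for the proposal probability at a clean position. Likewise, $a\in[\alpha_Y,1]$ and $r\in[q,a]$ stand for the probabilities of a proposal and of a correct fix at an erroneous one.

**LEMMA 2.** *There is a finite set of rules such that, for every $v\in[v_0,1]$, one of them satisfies*

$$\max\{M_0,M_1\}<e^{-\theta c^Y-\eta}\qquad\text{for all admissible }a,b,r.\tag{5}$$

PROOF. Fix $v$, and let $\Phi=(1-v)\ln M_0+v\ln M_1$. This function is continuous and is convex in $(d,u,s)$. It is concave in $(a,b,r)$, which ranges over a compact convex set. For such functions, Sion's minimax theorem [15] gives

$$\inf_{d,u,s}\max_{a,b,r}\Phi=\max_{a,b,r}\inf_{d,u,s}\Phi .$$

To bound the right side, fix $a,b,r,s$ and set

$$\mu_0=1-b,\quad\mu_1=be^{ws},\quad\nu_0=1-a,\quad\nu_1=(a-r+re^{-s})e^{ws}.$$

If these are all positive, choosing $e^d=\nu_0/\mu_0$ and $e^u=\nu_1/\mu_1$ makes both $M_0$ and $M_1$ equal to $\sum_i\mu_i^{1-v}\nu_i^v$. Otherwise add $\epsilon$ to all four numbers, which only increases $M_0$ and $M_1$, and let $\epsilon\to0$. In both cases, using $r\ge q$,

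$$\inf_{d,u}e^{\Phi}\le(1-a)^v(1-b)^{1-v}+b^{1-v}\big[e^{(w/v)s}(a-q+qe^{-s})\big]^v .$$

Let $\omega=\min\{1,w/v\}$. If $w/v<q/a$, choose $s$ by Lemma 1(i) with $x=w/v$ and $y=q/a$. Otherwise choose $s=0$. Either way, the square bracket equals $a\exp\{-\mathrm{kl}_<(\omega,q/a)\}$. By (2) and (3), the minimax value is at most $-Ec^Y$.

Write $F_0=\max_b\ln M_0$ and $F_1=\max_{a,r}\ln M_1$. We have shown that some rule satisfies $(1-v)F_0+vF_1<-\theta c^Y-\eta$. Adding $F_1-F_0$ to both $d$ and $u$ turns each of $F_0$ and $F_1$ into this weighted average, which gives (5).

For a fixed rule, $F_0$ and $F_1$ are continuous in $v$, so (5) persists in a neighbourhood of $v$. Finitely many such neighbourhoods cover $[v_0,1]$. □

Assign one such rule to each $v$. Choose a threshold $R>0$ that is at least $|d|$ and $|u|$ for every rule in the set, and at least the absolute values of the two Verify increments below. A position with current score $S$ uses the rule assigned to

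$$v(S)=\min\big\{1,\ v_0+2\eta\,(S-R-t)_+/R^2\big\}.$$

The rule thus moves gradually from the one for a position with many rivals to the one for a position known to be erroneous.

#### 4.1.3 Quality Control for Verify

We add $\delta=\ln\frac{\alpha_Z}{\beta_Z}$ to $S(x,y)$ on a yes, and $\delta=\ln\frac{1-\alpha_Z}{1-\beta_Z}$ on a no. Then

$$\mathbb E\,e^{w\delta}\le e^{-\theta c^Z}\ \text{ for an incorrect pair},\qquad\mathbb E\,e^{(w-1)\delta}\le e^{-\theta c^Z}\ \text{ for a correct pair}.\tag{6}$$

Indeed, the first expectation increases with the probability of a yes, and equals $e^{-\Lambda(w)}$ when that probability is $\beta_Z$. The second decreases with it, and equals $e^{-\Lambda(w)}$ at $\alpha_Z$.

### 4.2 Selecting the Next Micro-Task

**Algorithm 1: LoopFix**

1. If some pair has score at least $R$, select Verify on that pair.
2. Otherwise, if some position has score at least $R$, select Fix on that position.
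3. Otherwise, select Find.
4. If the selected task is affordable, request it, update the scores and go to line 1.
5. Otherwise, output the proposed pair with the highest score.

**THEOREM 1.** *Suppose that Assumptions 1–3 hold and $0<\theta<E$. Let $H=R+t+R^2/(2\eta)$ and $c_{\max}=\max\{c^X,c^Y,c^Z\}$. On an instance with $n_1$ erroneous positions and $n_2$ correct pairs, and for every $B$, LoopFix errs with probability at most*

$$\exp\{-\theta(B-c_{\max})+n_1H+n_2R\}.$$

PROOF. A score can fall only when it is at least $R$, and then by at most $R$. Hence all scores are non-negative. Also, at most one pair has score at least $R$ at any time. This is because Verify changes only that pair, while Fix is requested only when there is no such pair and changes at most one pair.

Let $f(S)=\int_0^Sv(\sigma)\,d\sigma$. Then $f\ge0$ and $f(S)-S\ge-H$. Since $v(\cdot)$ is $2\eta/R^2$-Lipschitz,

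$$f(S+\delta)\le f(S)+v(S)\delta+\eta\qquad\text{for }S\ge R,\ |\delta|\le R.\tag{7}$$

Define

$$\Psi=\theta\cdot(\text{money spent})+\sum_x\big[f(S(x))-\mathbb I(x\text{ erroneous})\,S(x)\big]+\sum_{(x,y)}\big[w-\mathbb I((x,y)\text{ correct})\big]S(x,y).$$

We check that each task multiplies $e^\Psi$ by a factor whose conditional mean is at most 1.

*Find.* All position scores are below $R$, and $f$ is linear with slope $v_0$ on $[0,R+t]$. The mean factor is therefore $e^{\theta c^X}$ times the left side of (4).

*Fix at $x$.* Take $v=v(S(x))$. By (7), the mean factor is at most $e^{\theta c^Y+\eta}M_0$ if $x$ is clean, and at most $e^{\theta c^Y+\eta}M_1$ if $x$ is erroneous. Now apply (5).

*Verify.* The mean factor is $e^{\theta c^Z}$ times one of the expectations in (6).

Initially $\Psi=0$, and the number of tasks is bounded. So $\mathbb E\,e^\Psi\le1$ at termination, when more than $B-c_{\max}$ has been spent.

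If a correct pair then has score at least $R$, it is the unique highest pair and is the output. On an error, therefore, every correct pair has score below $R$, and

$$\Psi\ge\theta(B-c_{\max})-n_1H-n_2R .$$

Markov's inequality completes the proof. □

On $\mathcal M_1$ we have $n_1=n_2=1$. The bound then has the form sought in [16], with $C_1=1/\theta$ and $C_2=c_{\max}+(H+R)/\theta$, whatever the numbers of positions and corrections. The constant $C_2$ grows as $\theta\to E$, and we have not optimised it.

## 5. THEORETICAL EVALUATION

We first show how close $E$ is to the limit for all algorithms. We then ask what is lost by giving up loops, or knowledge of the parameters.

### 5.1 Cost versus Accuracy

**LEMMA 3.** *Let $1\le i\le m$ and $1\le j<\ell$ be integers. Put $v=i/m$, $\omega=j/\ell$ and $\bar w=vj/(\ell-1)$. Then $\mathrm{Opt}(\mathcal M)\le\Gamma(v,\omega,\bar w)$. If $i=j=1$, the same bound holds for $\mathrm{Opt}(\mathcal M_1)$.*

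PROOF. Write $\Gamma=\Gamma(v,\omega,\bar w)$. Let $z$ attain the minimum in $I_Y(v,\omega)$, and let $a$ attain it in $J_1(z,\omega)$. Let $w'$ maximise $\Lambda$ on $[0,\bar w]$, and put $z'=\alpha_Z^{w'}\beta_Z^{1-w'}e^{\Lambda(w')}$. Direct calculation gives

$$\pi\,\mathrm{kl}(z',\alpha_Z)+(1-\pi)\,\mathrm{kl}(z',\beta_Z)=\Lambda(w')+(\pi-w')\Lambda'(w')\le I_Z(\bar w)\tag{8}$$

for all $\pi\in[0,\bar w]$. The inequality is the first-order condition at $w'$.

*The instances.* Take $m$ positions with $\ell$ corrections each. An instance $h$ selects $i$ erroneous positions and $j$ correct fixes at each of them. Let $\mathcal H$ be the finite set of these selections. The responses under $h$ are as follows.

- Find spreads mass $\max\{p,v\}$ uniformly over the erroneous positions, and the rest uniformly over the clean ones.
- At a clean position, Fix makes a uniform proposal with probability $\min\{z,\beta_Y\}$.
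- At an erroneous position, Fix makes a proposal with probability $a$. This proposal is a uniform correct fix with probability $\max\{\omega,q/a\}$, and a uniform incorrect one otherwise.
- Verify says yes with probability $\alpha_Z$ on correct pairs and $\beta_Z$ on the others.

These instances lie in $\mathcal M$, and in $\mathcal M_1$ if $i=j=1$.

*The reference crowd.* Under a reference law $\mathbb Q$, Find is uniform, Fix makes a uniform proposal with probability $z$, and Verify says yes with probability $z'$. The relative entropy of one response under $\mathbb Q$ with respect to $h$ is:

- $I_X(v)$ for Find;
- $J_1(z,\omega)$ or $J_0(z)$ for Fix, according as the position is erroneous or clean;
- $\mathrm{kl}(z',\alpha_Z)$ or $\mathrm{kl}(z',\beta_Z)$ for Verify, according as the pair is correct or not.

Run any algorithm against $\mathbb Q$. Let $D_h$ be the sum of these relative entropies over the requested tasks. Let $L_h$ be the log-likelihood ratio of the transcript under $\mathbb Q$ against $h$. Then $L_h-D_h$ is a $\mathbb Q$-martingale with bounded increments and $O(B)$ steps. By Chebyshev's inequality and a union bound, there is a constant $c$ such that, with $\mathbb Q$-probability at least $1/2$,

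$$L_h\le D_h+c\sqrt B\qquad\text{for all }h\in\mathcal H .$$

*Choosing the instance.* Fix a transcript, with output $(\hat x,\hat y)$; if there is no output, pick any pair. Draw $h$ by choosing the erroneous positions uniformly. At each of them, choose the correct fixes uniformly among the corrections other than $\hat y$.

The output is wrong for every such $h$. Each position is erroneous with probability $v$, and each pair is correct with probability at most $\bar w$. By (8) and the choice of $z$, each task contributes to the mean of $D_h$ at most $\Gamma$ times its price. Hence some $h$ makes the output wrong and has $D_h\le\Gamma B$.

By the pigeonhole principle, there is a fixed $h$ for which the event

$$\{\text{the output is wrong for }h,\ \ L_h\le\Gamma B+c\sqrt B\}$$

has $\mathbb Q$-probability at least $1/(2|\mathcal H|)$. Under $h$, this event has probability at least $e^{-\Gamma B-c\sqrt B}/(2|\mathcal H|)$. Since $\mathcal H$ is finite, one $h$ serves for an unbounded set of budgets. □

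**THEOREM 2.** *For all prices and all parameters allowed in Section 3.2, $\mathrm{Opt}(\mathcal M)=E$.*

PROOF. Theorem 1 gives $\mathrm{Opt}(\mathcal M)\ge E$. Conversely, take any $v$ and, by Lemma 1(iv), any $\omega\le q/\alpha_Y<1$. Apply Lemma 3 with $i=\lceil vm\rceil$ and $j=\lceil\omega\ell\rceil$, and let $m,\ell\to\infty$. Lemma 1(iii) applies with $\lambda\to1$, so $\mathrm{Opt}(\mathcal M)\le\Gamma(v,\omega,v\omega)$. □

In the model of [16], the fractions $v$ and $\omega$ must be rounded to reciprocals of integers. The next result bounds the cost of this rounding.

**THEOREM 3.** *We always have $\mathrm{Opt}(\mathcal M_1)\ge E$. If $q\le\alpha_Y/2$, then $\mathrm{Opt}(\mathcal M_1)\le6E$. If $p\le1/4$ and $q\le1/20$, then*

$$\mathrm{Opt}(\mathcal M_1)\le\frac{E}{(1-p)(1-2q/\alpha_Y)}\le\frac E{(1-p)(1-4q)} .$$

PROOF. The first claim follows from Theorem 1.

For the second, take $v\in(0,1]$ and $\omega\le q/\alpha_Y\le1/2$. Apply Lemma 3 with $i=j=1$, $m=\lfloor1/v\rfloor$ and $\ell=\lfloor1/\omega\rfloor\ge2$. We have $v\le1/m\le2v$, $1/\ell\ge\omega$ and $1/(\ell-1)\le3\omega$. Lemma 1(iii) gives the factor 6.

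For the third claim, note that $1/(\ell-1)\le\omega/(1-2q/\alpha_Y)$. Also, $1/m\le v/(1-p)$ whenever $v\le p$ or $v=1$. It therefore suffices to show that these values of $v$ are enough in (1). Since $I_X$ vanishes on $[p,1]$, this follows once we show that every $v\in(p,1)$ and $\omega\in(0,1]$ satisfy

$$I_Y(p,\omega)\le I_Y(v,\omega)\qquad\text{or}\qquad I_Y(1,v\omega)\le I_Y(v,\omega).\tag{9}$$

Let $z,a,b$ attain the minima in $I_Y(v,\omega)=vJ_1+(1-v)J_0$.

*Case 1: $J_1\ge J_0$.* Using the same $z$ at $p$ gives the first alternative.

*Case 2: $J_1<J_0$ and $v\ge z$.* By Lemma 1(ii),

$$I_Y(1,v\omega)\le\mathrm{kl}_<(z\omega,q)\le J_1\le I_Y(v,\omega).$$

*Case 3: $J_1<J_0$, $v<z$ and $Q\le J_0$.* By Lemma 1(ii), convexity, and $\mathrm{kl}_<(0,q)=Q$,

$$I_Y(1,v\omega)\le\tfrac vzJ_1+\big(1-\tfrac vz\big)Q\le vJ_1+(1-v)J_0 .$$

*Case 4: $J_1<J_0<Q$ and $v<z$.* Pinsker's inequality gives $|z-a|,|z-b|\le\sqrt{Q/2}<0.161$. As $b\le\frac12\le a$, it follows that $0<b<a<1$ and $v<0.661$, and that $\delta=\ln\frac{1-b}{1-a}$ lies in $(0,1.04)$. Hence

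$$v+p<0.911<1-\delta/12.\tag{10}$$

Put $\gamma=\ln(ae^{-\kappa}/b)$. The bracket in (2), as a function of its exponent $\xi$, is

$$g(\xi)=(1-b)e^{-\delta\xi}+be^{\gamma\xi}.$$

The first alternative in (9) follows if $g(p)\ge g(v)$. This is clear for $\gamma\le0$, so let $\gamma>0$.

Let $m_\tau$ be the mass of $[p,v]$ under the probability density on $[0,1]$ proportional to $e^{\tau\xi}$. Then

$$g(p)-g(v)=(1-b)(1-e^{-\delta})\,m_{-\delta}-b(e^\gamma-1)\,m_\gamma .$$

Since $g(1)\le1$, we have $b(e^\gamma-1)\le(1-b)(1-e^{-\delta})$. It remains to show that $m_{-\delta}\ge m_\gamma$. With $\sigma(x)=\sinh(x)/x$,

$$m_\tau=(v-p)\,e^{\tau(v+p-1)/2}\,\frac{\sigma(\tau(v-p)/2)}{\sigma(\tau/2)} .$$

The function $\sigma$ increases with $|x|$ and satisfies $1\le\sigma(x)\le e^{x^2/6}$. By (10), therefore, $m_\gamma\le v-p$ and

$$m_{-\delta}\ge(v-p)\exp\{\delta(1-v-p)/2-\delta^2/24\}\ge v-p.\qquad\square$$

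### 5.2 Task Allocation

Call an algorithm *forward* if it requests no Find task after its first Fix task. It may choose its phase lengths adaptively, and may interleave Fix and Verify. BudgetFix is forward under every tuning.

**THEOREM 4.** *Every forward algorithm has exponent at most $(c^X/P+c^Y/Q)^{-1}$ on $\mathcal M_1$. For every $\epsilon\in(0,1)$ and all $p,\alpha_Y,\beta_Y,\alpha_Z,\beta_Z$, there are prices and a value of $q$ for which this bound equals $1/2$, while $E\ge1-\epsilon$.*

PROOF. Let $m=\lfloor1/p\rfloor$. In a first instance, Find is uniform on $m$ positions. One of them is erroneous, and its correct fix has probability exactly $q$. Let $n_0$ be a median of the number of Find tasks. With probability at least $1/2$, at least $n_0$ of them are requested, which leaves money for at most $(B-c^Xn_0)/c^Y$ Fix tasks. So the correct fix is never proposed with probability at least

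$$\tfrac12\exp\{-Q(B-c^Xn_0)/c^Y\}.$$

In a second instance, these $m$ positions are clean and each has Find probability $(1-p)/m<p$. A new, erroneous position has probability $p$. The first $n_0$ Find responses all miss it with probability $e^{-Pn_0}$. Given this, they are distributed as in the first instance, so the algorithm requests no more of them with probability at least $1/2$. It thus errs with probability at least $\frac12e^{-Pn_0}$.

Whatever $n_0$ is, one of the two error bounds is at least $\frac12\exp\{-B/(c^X/P+c^Y/Q)\}$. This proves the first claim.

For the second, let $\chi=\min_z\max\{\mathrm{kl}_<(z,\alpha_Y),J_0(z)\}>0$. Choose $v_\epsilon$ with $I_X(v_\epsilon)=(1-\epsilon)P$. Choose $q$ so small that $Q\le v_\epsilon\chi$, and then $\omega_\epsilon$ with $\mathrm{kl}_<(\omega_\epsilon,q)=(1-\epsilon)Q$. Set $c^X=P$, $c^Y=Q$ and $c^Z=I_Z(v_\epsilon\omega_\epsilon)$.

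If $v\le v_\epsilon$, the first term of $\Gamma(v,\omega,v\omega)$ is at least $1-\epsilon$. If $v>v_\epsilon$ and $\omega\ge\omega_\epsilon$, the third term is at least 1. In the remaining case, Lemma 1(ii) gives $J_1\ge(1-\epsilon)Q$ for every $z$. Moreover, either $J_0\ge\chi\ge Q$, or $J_1\ge\chi$ and so $vJ_1\ge Q$. Hence $I_Y\ge(1-\epsilon)Q$. □

### 5.3 Unknown Reliability

LoopFix uses the parameters of Assumptions 1–3. The following forward algorithm uses only $B$ and the prices. Let $N^j=\lfloor B/(4c^j)\rfloor$ for $j\in\{X,Y,Z\}$. Count a proposal or a yes as $+1$, and a No-Fix or a no as $-1$. The *strength* of a candidate with $n\ge1$ responses is their sum divided by $\sqrt n$.

**Algorithm 2: SplitFix**

1. Request $N^X$ Find tasks, and let $\phi_x$ be the fraction that return $x$.
2. Request $\lfloor\phi_xN^Y\rfloor$ Fix tasks at each $x$.
3. Request $N^Y$ further Fix tasks at the strongest position.
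4. For each pair proposed $k$ times in total, request $\lfloor kN^Z/(2N^Y)\rfloor$ Verify tasks.
5. Output the strongest pair.

Each of lines 1–4 costs at most $B/4$. Suppose that $\Delta_j=\alpha_j-\frac12>0$ for $j\in\{Y,Z\}$, and put

$$G=\frac1q\max\Big\{c^Y,\frac{c^Z}{\Delta_Z^2}\Big\},\qquad C=\max\Big\{\frac{c^X}p,\ G,\ \frac1p\min\Big\{\frac{c^Y}{\Delta_Y^2},G\Big\}\Big\}.$$

**THEOREM 5.** *SplitFix has exponent at least $1/(64C)$ on $\mathcal M_1$. If also $p,q,\Delta_Y,\Delta_Z\le1/4$ and $\beta_j\ge\frac12-\Delta_j$ for $j\in\{Y,Z\}$, then $\mathrm{Opt}(\mathcal M_1)\le108/C$.*

PROOF. We use two standard estimates. First, a binomial variable with mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Second, suppose that the true candidate has at least $n$ responses of mean at least $2\Delta$, and that all rivals have mean at most 0. Apply Hoeffding's inequality to each candidate at the strength threshold $\Delta\sqrt n$. The true candidate is then the strongest, except with probability $O(e^{-n\Delta^2/2})$. The implied constant is the number of candidates in the instance.

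Except on an event of exponent at least $p/(32c^X)$, the erroneous position has $\phi_x\ge p/2$. Given this, we bound the error in two ways.

In the first, the erroneous position wins in line 3, the correct fix is then proposed at least $qN^Y/2$ times, and it wins in line 5. These three steps fail with exponents at least

$$\frac{p\Delta_Y^2}{16c^Y},\qquad\frac q{32c^Y},\qquad\frac{q\Delta_Z^2}{32c^Z}.$$

In the second, the correct fix is already proposed at least $pqN^Y/4-1$ times in line 2, and it wins in line 5. These two steps fail with exponents at least

$$\frac{pq}{64c^Y},\qquad\frac{pq\Delta_Z^2}{64c^Z}.$$

The better of the two bounds gives exponent at least $1/(64C)$.

For the converse, $\mathrm{kl}(\beta_j,\alpha_j)\le2\Delta_j\ln\frac{1+2\Delta_j}{1-2\Delta_j}\le9\Delta_j^2$, and so $I_Z(w)\le9\Delta_Z^2w$. We bound (1) in three ways.

- Lemma 1(iv) gives $E\le2p/c^X$.
- Taking $v=1$, with $\omega\to0$ and with $\omega=q$, gives $E\le2q/c^Y$ and $E\le9q\Delta_Z^2/c^Z$. Hence $E\le9/G$.
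- Take $v=p$, $z=\beta_Y$ and $a=\alpha_Y$. Letting $\omega\to0$ gives $E\le p(9\Delta_Y^2+2q)/c^Y$. Taking $\omega=2q$ gives $E\le\max\{9p\Delta_Y^2/c^Y,\,18pq\Delta_Z^2/c^Z\}$. Use the former if $G=c^Y/q$, and the latter otherwise, to obtain $E\le18p\max\{\Delta_Y^2/c^Y,1/G\}$.

Thus $E\le18/C$, and Theorem 3 supplies the remaining factor 6. □

For comparison with [16], note that an instance of $\mathcal M_1$ can have about $K=1/p$ equally popular positions and about $L=1/q$ equally popular corrections. In these terms,

$$C\le\max\{c^XK,\ c^YK/\Delta_Y^2,\ c^YL,\ c^ZL/\Delta_Z^2\}.$$

The necessary dependence on the margins now appears, while the factors $\ln K$ and $\ln L$ and the tuning parameters have gone.

## 6. CONCLUSIONS

We studied how fast the error of a Find-Fix-Verify workflow can fall with its budget. Given bounds on the crowd's reliability, the optimal worst-case exponent is exactly (1) when several mistakes and corrections are allowed, and LoopFix approaches it. In the single-mistake model, LoopFix keeps the same guarantee and is asymptotically optimal as $p,q\to0$. Returning to earlier phases, the extension proposed in [16], can nearly double the exponent.

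Some questions remain. We have not found the exact exponent on $\mathcal M_1$ for fixed $p$ and $q$, and we prove no constant-factor optimality there when $q>\alpha_Y/2$. We do not know the exact cost of unknown reliability. Finally, our optimality results concern large budgets, and we have not tested either algorithm on a live crowd.
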